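\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\Spdm}{\mathbb{S}^{d-1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\hh}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\kr}{\boldsymbol{k}}
\newcommand{\ntk}{\kr^{\mathrm{FC}_\beta(L)}}
\newcommand{\ntkl}[1]{\kr^{\mathrm{FC}_\beta(#1)}}
\newcommand{\lap}[1]{\kr^{\mathrm{Lap}}_{#1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Log}{Log}

\title{On the Similarity between Deep Neural Tangent Kernels\\ and Sums of Laplace Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

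\begin{document}
\maketitle

\begin{abstract}
On the hypersphere, the Neural Tangent Kernel (NTK) of a fully connected ReLU network is known to have the same Reproducing Kernel Hilbert Space (RKHS) as the Laplace kernel. This identifies a set of functions, but it identifies the norm only up to factors that depend on the depth and the dimension. We determine the norm up to an absolute constant. For every depth $L\ge3$, every dimension $d$ and every bias scale $\beta$, NTK divided by $1+\beta^2$ lies between two absolute multiples of $L+\sum_{c=1}^{L}e^{-c\|\x-\z\|}$ in the positive semidefinite order. We obtain matching upper and lower bounds for all of its eigenvalues, and an explicit mixture of Laplace kernels that reproduces them with a relative error that vanishes as depth and frequency grow, uniformly in $d$. For fixed $d\ge3$, the eigenvalue of frequency $k$ has order $k^{2-d}$ up to $k=L$, and the familiar $k^{-d}$ decay begins only there. Several Laplace kernels are really needed: the best equivalence attainable with $J$ of them and a constant has distortion of order exactly $L^{(2-4/d)/J}$.
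\end{abstract}

\section{Introduction}

In a suitable infinite width limit, training a neural network amounts to regression with its \emph{Neural Tangent Kernel} (NTK) \cite{jacot,arora}. For fully connected (FC) ReLU networks this kernel is given by a recursion over the layers, which is easy to evaluate and hard to analyze. Geifman et al.\ \cite{geifman} related it to a classical kernel. They proved that on the hypersphere $\Spdm$ the two-layer NTK with bias has the same Reproducing Kernel Hilbert Space (RKHS) as the Laplace kernel $\lap{c}(\x,\z)=e^{-c\|\x-\z\|}$, and that the RKHS of a deeper network contains this space. Chen and Xu \cite{chenxu} and Bietti and Bach \cite{biettibach} then proved equality at every depth.

How much does this equality say about a deep network? Regression is governed by the RKHS norm, and equality of two spaces only implies that their norms agree up to some factor. That factor may depend on the number of layers $L$ and on the dimension $d$. Depth certainly matters, since the normalized NTK turns into a spike on top of a constant as $L$ grows \cite{huang,hayou}. Both numerical fits \cite{geifman} and the slope of the spike \cite{belfer} suggest accounting for this by a Laplace kernel whose parameter $c$ increases with $L$.

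We show that the right comparison is with many Laplace kernels at once. Our main result is that, up to scale, the NTK of depth $L$ is equivalent to
\[
L+e^{-\|\x-\z\|}+e^{-2\|\x-\z\|}+\dots+e^{-L\|\x-\z\|},
\]
with constants that do not depend on the depth, the dimension or the bias. The comparison holds in the positive semidefinite order, so it applies to the norm of every function and to the Gram matrix of every data set. We prove it by estimating the power series coefficients of NTK uniformly in their degree and in the depth. The same estimate gives the order of every eigenvalue as a function of frequency, depth and dimension, and gives the leading constant once frequency and depth are both large, in any proportion.

We also determine how far the sum can be shortened. For fixed $d\ge3$, a constant plus $J$ Laplace kernels, with the best parameters and nonnegative weights, matches NTK up to a factor of order $L^{(2-4/d)/J}$. Thus no single Laplace kernel is equivalent to NTK uniformly in depth, and order $\log L$ of them are necessary and sufficient.

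\section{Related Works}

The spectrum of two-layer ReLU kernels on the hypersphere was derived in \cite{bach,biettimairal,basri}. Following \cite{geifman}, the deep case was settled in \cite{chenxu}, through power series coefficients, and in \cite{biettibach}, through expansions at $\pm1$. Later work identifies the RKHS for residual networks \cite{belfer}, for a broad class of activations \cite{holz}, and on Euclidean domains (see \cite{ding,elkhoury} for recent statements). These results concern a fixed architecture in a fixed dimension.

The closest quantitative result is \cite[Corollary 3]{biettibach}. For the bias-free NTK with $L\ge3$ and $d$ fixed, it gives $\lambda_k\sim C(d,L)k^{-d}$ as $k\to\infty$ along each parity, with $C(d,L)$ growing quadratically in $L$. It does not say how large $k$ must be. On the circle, \cite{ganguli} work with bounds of order $L^2/k^2$ at all nonzero frequencies for a bias-augmented variant. For the kernels considered here, Theorem~\ref{thm:eig} shows that in fixed dimension the order $L^2k^{-d}$ is valid precisely when $k\gtrsim L$, and it supplies the order in the remaining range. Power series of NTK are studied in \cite{murray}, and those of compositional kernels are related to branching processes in \cite{liang}.

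Another line of work estimates the \emph{values} of NTK at large depth. The limit off the diagonal appears in \cite{huang,hayou}. Buchanan et al.\ \cite{buchanan} and Wang et al.\ \cite{wang} approximate an angle $t$ after $\ell$ layers by $t/(1+\ell t/3\pi)$, derive decay estimates for NTK, and use them to invert it on low frequency functions on curves. Terj\'ek and Gonz\'alez-S\'anchez \cite{terjek} follow the inverse distance between two inputs through the layers, including its logarithmic correction. They show that NTK is nearly an affine function of it, and bound the Gram matrix of a fixed data set. As a pointwise approximation, our profile $M_L$ below is essentially contained in these works. Pointwise approximations, however, do not control small eigenvalues in relative terms, and so they do not compare RKHS norms.

Our proof borrows from both lines. Comparing kernels through their power series and their analytic continuation is the method of \cite{chenxu}, and the contour we use is that of Flajolet and Odlyzko \cite{flajolet}. The inverse distance coordinate, and the step of subtracting a multiple of it from NTK, come from \cite{terjek}. In the complex plane this is the standard coordinate at a parabolic fixed point \cite{milnor}. The new step is a complex estimate whose error is uniform in the depth, all the way up to the singularities.

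\section{NTK vs.\ Sums of Laplace Kernels}

Let $\ntk$ denote the NTK of an FC ReLU network with $L$ layers and biases of scale $\beta\ge0$ initialized at zero, as in \cite{geifman}. Its formula is recalled in Appendix~\ref{app:formulas}. We compare it with two kernels,
\begin{align}
S_L&=L+\sum_{c=1}^L\lap{c},\label{eq:S}\\
M_L&=\frac L4\left(1+\int_0^\infty p(t)\,\lap{tL/3\pi}\,dt\right),\qquad p(t)=\Big(1+t+\frac{t^2}{2}\Big)e^{-t}.\label{eq:M}
\end{align}
Evaluating the integral gives the closed form
\begin{equation}\label{eq:Mclosed}
M_L(\x,\z)=\frac L4\,(1+y+y^2+y^3),\qquad y=\Big(1+\frac{L\|\x-\z\|}{3\pi}\Big)^{-1}.
\end{equation}
Our main result states that on every hypersphere, for all $L\ge3$,
\[
C^{-1}S_L\ \preceq\ \frac{\ntk}{1+\beta^2}\ \preceq\ C\,S_L
\]
with one absolute constant $C$, and that $M_L$ captures in addition the leading constant of the eigenvalues. After fixing notation we describe NTK on $\Spdm$, then compare it with Laplace kernels, and then pass to $\Rd$. The proofs are in the appendices.

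\subsection{Preliminaries}\label{sec:prelim}

We write $A\lesssim B$ or $A=O(B)$ if $|A|\le CB$ for an \emph{absolute} constant $C$, and $A\asymp B$ if $A\lesssim B\lesssim A$. A subscript, as in $\asymp_d$, names a parameter on which the constants may depend. Throughout, $d\ge2$.

\textbf{Comparing kernels}. We write $\kr\preceq\kr'$ if $\kr'-\kr$ is positive semidefinite. We use two theorems of Aronszajn \cite{aronszajn}.
\begin{enumerate}
\item If $\kr\preceq C\kr'$, then $\hh_{\kr}\subseteq\hh_{\kr'}$ and $\|f\|_{\kr'}^2\le C\|f\|_{\kr}^2$.
\item If $\kr=\sum_i\kr_i$ is a finite sum of kernels, then $\|f\|_{\kr}^2=\min\{\sum_i\|f_i\|_{\kr_i}^2: f=\sum_if_i\}$.
\end{enumerate}

\begin{definition}
The distortion $\dist(\kr,\kr')$ is the infimum of $C_2/C_1$ over all $C_1,C_2>0$ with $C_1\kr'\preceq\kr\preceq C_2\kr'$.
\end{definition}

\textbf{Zonal kernels}. On $\Spdm$ all our kernels are continuous functions of $u=\x^T\z$, and we use one symbol for the kernel and the function. In particular $\|\x-\z\|=r(u):=\sqrt{2(1-u)}$. The spherical harmonics of frequency $k$ are eigenfunctions of such a function $\phi$. We denote their eigenvalue under the uniform \emph{probability} measure by $\lambda_k(\phi)$. By Schoenberg's theorem \cite{schoenberg}, $\phi\preceq\tilde\phi$ on $\Spdm$ if and only if $\lambda_k(\phi)\le\lambda_k(\tilde\phi)$ for all $k\ge0$.

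We denote by $a_n(\phi)$ the coefficient of $u^n$ in $\phi$, and write $\phi\trianglelefteq\tilde\phi$ if $a_n(\phi)\le a_n(\tilde\phi)$ for all $n\ge0$. All series below converge absolutely on $[-1,1]$. Since each $(\x^T\z)^n$ is positive semidefinite,
\begin{equation}\label{eq:transfer}
\phi\trianglelefteq\tilde\phi\quad\Longrightarrow\quad\phi\preceq\tilde\phi\ \text{ on $\Spdm$ for every $d$.}
\end{equation}

Two quantities recur in the statements. For $k\ge1$ let
\begin{equation}\label{eq:eta}
\eta_k=\frac{2^{d-2}\,\Gamma(d/2)^2\,\Gamma(k-\frac12)}{\pi\,\Gamma(k+d-\frac12)},\qquad \omega_k=\sqrt{\frac{k(k+d)}{d}} .
\end{equation}
The first is the eigenvalue of $-\|\x-\z\|$, and the second is a frequency normalized for dimension. In fixed dimension, $\eta_k\asymp_dk^{-d}$ and $\omega_k\asymp_dk$.

\subsection{NTK in $\Spdm$}

The coefficients of NTK do not depend on the dimension, so we start with them.

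\begin{theorem}\label{thm:coef}
Let $L\ge3$, $\beta\ge0$ and $N_L=\ntk/(1+\beta^2)$. Then $a_0(N_L)\asymp L$, and for all $n\ge1$:
\begin{enumerate}
\item $a_n(N_L)\asymp n^{-3/2}\min(L^2,n)$, and
\item $|a_n(N_L)-a_n(M_L)|\lesssim n^{-3/2}\min(L,\sqrt n)$.
\end{enumerate}
\end{theorem}

The rate $n^{-3/2}$ for fixed $L$ is due to \cite{chenxu}. Theorem~\ref{thm:coef} shows that it sets in at $n\asymp L^2$, after a range of slower decay. Passing from coefficients to eigenvalues gives the whole spectrum.

\begin{theorem}\label{thm:eig}
Under the same assumptions $\lambda_0(N_L)\asymp L$, and for all $k\ge1$
\[
\lambda_k(N_L)\asymp
\begin{cases}
\eta_k\,\min(L,\omega_k)^2,& d\ge3,\\[2pt]
\log(1+L^2/k^2),& d=2.
\end{cases}
\]
The constants do not depend on $k$, $L$, $d$ or $\beta$.
\end{theorem}

To interpret this, fix $d\ge3$ and let $\Pi_k$ be the projection on frequency $k$. Then
\[
\|f\|_{N_L}^2\ \asymp_d\ \frac1L\|\Pi_0f\|_2^2+\sum_{k\ge1}\Big(k^{d-2}+\frac{k^d}{L^2}\Big)\|\Pi_kf\|_2^2 .
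\]
The Sobolev penalty of order $d/2$, which decides membership in the RKHS, has weight only $L^{-2}$. At frequencies below $L$ the norm is that of a Sobolev space with one derivative fewer.

The theorem also describes how depth affects gradient descent. With a step size of order $1/\lambda_0$, the number of steps needed to learn frequency $k$ has order $\lambda_0/\lambda_k$ (see, e.g., \cite{basri}), and
\[
\lambda_0/\lambda_k\asymp_d Lk^{d-2}+k^d/L .
\]
This is smallest for $L\asymp k$, where it has order $k^{d-1}$, compared with $k^d$ at fixed depth. That each frequency has a preferred depth was observed numerically in \cite{yang}.

\subsection{NTK vs.\ Laplace kernels in $\Spdm$}

For fixed $c$, the eigenvalues of $\lap c$ decay as $k^{-d}$ \cite[Theorem 2]{geifman}. We need a version that is uniform in $c$, and we obtain it from an exact formula. For $k\ge1$ let
\begin{equation}\label{eq:X}
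G_k\sim\mathrm{Gamma}\big(k-\tfrac12\big),\qquad B_k\sim\mathrm{Beta}\big(\tfrac d2,\,k+\tfrac{d-1}2\big),\qquad X_k=\sqrt{G_k/B_k},
\end{equation}
where $G_k$ has unit scale and is independent of $B_k$.

\begin{lemma}\label{lem:laplace}
For all $c>0$ and $k\ge1$,
\[
\lambda_k(\lap c)=c\,\eta_k\,\E\,e^{-c^2/X_k^2}\ \asymp_d\ \frac{c}{(c+k)^d}.
\]
\end{lemma}

The spectrum of a single Laplace kernel is therefore flat up to $k=c$ and decays as $k^{-d}$ afterwards. The intermediate rate $k^{2-d}$ of NTK arises by adding many such spectra. This is our main theorem.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following hold on $\Spdm$ for all $d\ge2$, $L\ge3$ and $\beta\ge0$.
\begin{enumerate}
\item We have
\[
C^{-1}S_L\ \preceq\ \frac{\ntk}{1+\beta^2}\ \preceq\ C\,S_L,
\]
and likewise with $M_L$ in place of $S_L$. Consequently, the squared NTK norm of any $f$ in the RKHS is within a factor $C$ of
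\[
\frac1{1+\beta^2}\,\min\Big\{\frac{f_0^2}{L}+\sum_{c=1}^L\|f_c\|_{\lap c}^2\ :\ f=f_0+f_1+\dots+f_L,\ f_0\in\Real\Big\}.
\]
\item For all $k\ge1$,
\[
\left|\frac{\lambda_k(\ntk)}{(1+\beta^2)\,\lambda_k(M_L)}-1\right|\le\frac{C}{\min(L,\omega_k)} .
\]
\end{enumerate}
\end{theorem}

By part 1, on any data set the ordered eigenvalues of the Gram matrices of $N_L$ and $S_L$ agree within a factor $C$, with no assumption on the distribution or the separation of the points. Since $\omega_k\ge\sqrt k$, part 2 shows that on functions with no frequency below $k_0$ the ratio of the norms of $N_L$ and $M_L$ tends to $1$ as $\min(L,k_0)\to\infty$, uniformly in the function and the dimension.

The known equality of spaces follows, now with the optimal dependence on depth and with no dependence on dimension.

\begin{corollary}\label{cor:single}
There is an absolute constant $C$ such that $C^{-1}\lap1\preceq N_L\preceq CL^2\,\lap1$ for all $d\ge2$, $L\ge3$ and $\beta\ge0$. If $d\ge3$, then $\dist(\ntk,\lap1)\asymp L^2$.
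\end{corollary}

We exclude $L=2$ because without bias its eigenvalues vanish at odd $k\ge3$ \cite{basri}. For $L=2$ and $\beta>0$, part 1 of Theorem~\ref{thm:main} and Corollary~\ref{cor:single} hold with constants depending only on $\beta$ (Appendix~\ref{app:main}).

One might hope to remove the factor $L^2$ by tuning $c$, by adding a constant as in the fits of \cite{geifman}, or by using a few Laplace kernels. The next theorem determines what can be gained in this way.

\begin{theorem}\label{thm:J}
Let $d\ge3$, $L\ge3$, $\beta\ge0$ and $J\ge1$. Then
\[
\inf\ \dist\Big(\ntk,\ \alpha_0+\sum_{j=1}^J\alpha_j\lap{c_j}\Big)\ \asymp_d\ L^{(2-4/d)/J},
\]
where the infimum is over $\alpha_0\in\Real$, $\alpha_1,\dots,\alpha_J\ge0$ and $c_1,\dots,c_J>0$.
\end{theorem}

In particular, bounded distortion is possible if and only if $J$ is at least of order $\log L$. For $J=1$ the optimal order is attained at $c=L^{2/d}$. The choice $c\asymp L$, which matches the slope of NTK at the diagonal \cite{belfer}, is worse. Comparing frequencies $1$ and $L$ in Theorem~\ref{thm:eig} and Lemma~\ref{lem:laplace} shows that its distortion is $\gtrsim_dL^{d-2}$.

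\subsection{NTK vs.\ Laplace kernels in $\Rd$}

Away from the hypersphere, NTK splits into a part that is homogeneous of order 1 and a bias part that is homogeneous of order 0 \cite[Theorem 4]{geifman}. Our estimates hold for each part separately, which yields the following extension.

\begin{theorem}\label{thm:Rd}
For $\x,\z\in\Rd\setminus\{0\}$ let
\[
\tilde S_{L,\beta}(\x,\z)=\big(\|\x\|\|\z\|+\beta^2\big)\,S_L\Big(\frac{\x}{\|\x\|},\frac{\z}{\|\z\|}\Big).
\]
There is an absolute constant $C$ such that $C^{-1}\tilde S_{L,\beta}\preceq\ntk\preceq C\,\tilde S_{L,\beta}$ on $\Rd\setminus\{0\}$ for all $d\ge2$, $L\ge3$ and $\beta\ge0$.
\end{theorem}

\section{Conclusions}

Depth does not change which functions belong to the RKHS of the ReLU NTK, but it changes their norms, and we have determined this change up to an absolute constant. A network with $L$ layers behaves as a sum of Laplace kernels with length scales from $1$ down to $1/L$. A logarithmic number of these scales is needed to describe it.

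Some questions remain. We have not computed a numerical value for the constant in Theorem~\ref{thm:main}, and it would be useful to know the best one. Equivalent norms need not produce identical predictors, and we make no claim about test accuracy. Finally, our results concern infinitely wide FC networks with biases initialized at zero. Random biases, other activations, and residual or convolutional architectures call for their own analysis.

{\small
\begin{thebibliography}{99}\itemsep=-1pt

\bibitem{aronszajn} N.~Aronszajn. Theory of reproducing kernels. {\em Transactions of the AMS}, 68:337--404, 1950.

\bibitem{arora} S.~Arora, S.~S. Du, W.~Hu, Z.~Li, R.~Salakhutdinov, and R.~Wang. On exact computation with an infinitely wide neural net. In {\em NeurIPS}, 2019.

\bibitem{atkinson} K.~Atkinson and W.~Han. {\em Spherical Harmonics and Approximations on the Unit Sphere: An Introduction}. Springer, 2012.

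\bibitem{bach} F.~Bach. Breaking the curse of dimensionality with convex neural networks. {\em JMLR}, 18, 2017.

\bibitem{basri} R.~Basri, D.~Jacobs, Y.~Kasten, and S.~Kritchman. The convergence rate of neural networks for learned functions of different frequencies. In {\em NeurIPS}, 2019.

\bibitem{belfer} Y.~Belfer, A.~Geifman, M.~Galun, and R.~Basri. Spectral analysis of the neural tangent kernel for deep residual networks. arXiv:2104.03093, 2021.

\bibitem{biettibach} A.~Bietti and F.~Bach. Deep equals shallow for ReLU networks in kernel regimes. In {\em ICLR}, 2021.

\bibitem{biettimairal} A.~Bietti and J.~Mairal. On the inductive bias of neural tangent kernels. In {\em NeurIPS}, 2019.

\bibitem{buchanan} S.~Buchanan, D.~Gilboa, and J.~Wright. Deep networks and the multiple manifold problem. arXiv:2008.11245, 2020.

\bibitem{chenxu} L.~Chen and S.~Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. In {\em ICLR}, 2021.

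\bibitem{cho} Y.~Cho and L.~K. Saul. Kernel methods for deep learning. In {\em NeurIPS}, 2009.

\bibitem{ding} R.~Ding, Y.~He, and Y.~Zhu. Differentially private synthetic data via generalized moment matching. arXiv:2610.30196, 2026.

\bibitem{elkhoury} F.~El Khoury, E.~Pauwels, S.~Vaiter, and M.~Arbel. On generalization in bilevel least squares with overparameterized neural networks. arXiv:2611.10803, 2026.

\bibitem{flajolet} P.~Flajolet and A.~Odlyzko. Singularity analysis of generating functions. {\em SIAM Journal on Discrete Mathematics}, 3(2):216--240, 1990.

\bibitem{ganguli} A.~Ganguli and E.~Constantinescu. A function-space dichotomy for compositional learning: Exponential sub-optimality of the neural tangent kernel. arXiv:2607.06382, 2026.

\bibitem{geifman} A.~Geifman, A.~Yadav, Y.~Kasten, M.~Galun, D.~Jacobs, and R.~Basri. On the similarity between the Laplace and neural tangent kernels. In {\em NeurIPS}, 2020. arXiv:2007.01580.

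\bibitem{hayou} S.~Hayou, A.~Doucet, and J.~Rousseau. Exact convergence rates of the neural tangent kernel in the large depth limit. arXiv:1905.13654, 2019.

\bibitem{holz} D.~Holzm\"uller and M.~Sch\"olpple. Beyond ReLU: How activations affect neural kernels and random wide networks. In {\em AISTATS}, 2026. arXiv:2506.22429.

\bibitem{huang} K.~Huang, Y.~Wang, M.~Tao, and T.~Zhao. Why do deep residual networks generalize better than deep feedforward networks? A neural tangent kernel perspective. arXiv:2002.06262, 2020.

\bibitem{jacot} A.~Jacot, F.~Gabriel, and C.~Hongler. Neural tangent kernel: Convergence and generalization in neural networks. In {\em NeurIPS}, 2018.

\bibitem{liang} T.~Liang and H.~Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. arXiv:2004.04767, 2020.

\bibitem{milnor} J.~Milnor. {\em Dynamics in One Complex Variable}. Princeton University Press, third edition, 2006.

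\bibitem{murray} M.~Murray, H.~Jin, B.~Bowman, and G.~Mont\'ufar. Characterizing the spectrum of the NTK via a power series expansion. arXiv:2211.07844, 2022.

\bibitem{schoenberg} I.~J. Schoenberg. Positive definite functions on spheres. {\em Duke Mathematical Journal}, 9:96--108, 1942.

\bibitem{terjek} D.~Terj\'ek and D.~Gonz\'alez-S\'anchez. MLPs at the EOC: Spectrum of the NTK. arXiv:2501.13225, 2025.

\bibitem{wang} T.~Wang, S.~Buchanan, D.~Gilboa, and J.~Wright. Deep networks provably classify data on curves. arXiv:2107.14324, 2021.

\bibitem{yang} G.~Yang and H.~Salman. A fine-grained spectral perspective on neural networks. arXiv:1907.10599, 2019.

\end{thebibliography}
}

\appendix

\section{Formulas for NTK}\label{app:formulas}

\paragraph{The arc-cosine kernels.} Following \cite{cho}, let
\[
\kappa(u)=\frac{\sqrt{1-u^2}+u(\pi-\arccos u)}{\pi},\qquad
\kappa'(u)=1-\frac{\arccos u}{\pi}=\frac12+\frac1\pi\sum_{i\ge0}\binom{2i}{i}\frac{u^{2i+1}}{4^i(2i+1)} .
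\]
Both series have nonnegative coefficients that sum to $1$. We have $a_n(\kappa')\asymp n^{-3/2}$ for odd $n$. Also $a_0(\kappa)=1/\pi$, $a_1(\kappa)=1/2$, and $a_n(\kappa)>0$ for all even $n$.

Since $\kappa''(u)=1/(\pi\sqrt{1-u^2})$, both $\kappa$ and $\kappa'$ extend analytically to
\[
\Omega=\mathbb C\setminus\big((-\infty,-1]\cup[1,\infty)\big).
\]
They are bounded on bounded subsets of $\Omega$ and continuous on $\Omega\cup\{\pm1\}$. Integrating from $-1$, where both vanish, gives
\begin{equation}\label{eq:minus}
|\kappa(u)|+|\kappa'(u)|\lesssim|1+u|^{1/2}\qquad(u\in\Omega,\ |1+u|\le1).
\end{equation}
For $u\notin[1,\infty)$ we take the principal branch of $r=r(u)=\sqrt{2(1-u)}$, so that $\mathrm{Re}\,r>0$. For $|1-u|\le1/2$ we have $\arccos u=2\arcsin(r/2)$. Together with $du=-r\,dr$ this gives
\begin{equation}\label{eq:plus}
\kappa'(u)=1-\frac r\pi+O(|r|^3),\qquad 1-\kappa(u)=(1-u)\Big(1-\frac{2r}{3\pi}+O(|r|^3)\Big).
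\end{equation}

\paragraph{The recursion.} For $\x,\z\in\Rd\setminus\{0\}$ let $u_0=u=\x^T\z/(\|\x\|\|\z\|)$ and $u_{j+1}=\kappa(u_j)$. The NTK of \cite[Appendix A]{geifman} is given by
\begin{equation}\label{eq:ntk}
\ntkl1=\|\x\|\|\z\|\,u+\beta^2,\qquad \ntkl{L+1}=\ntk\,\kappa'(u_{L-1})+\|\x\|\|\z\|\,u_L+\beta^2 .
\end{equation}
For a parameter $\theta\in[0,1]$ define
\begin{equation}\label{eq:rec}
N_1(u)=1-\theta+\theta u,\qquad N_{L+1}(u)=N_L(u)\,\kappa'(u_{L-1})+1-\theta+\theta u_L .
\end{equation}
On $\Spdm$, the choice $\theta=1/(1+\beta^2)$ gives $N_L=\ntk/(1+\beta^2)$. All estimates for $N_L$ below are proved uniformly in $\theta\in[0,1]$, including $\theta=0$.

The coefficients of $N_L$ are nonnegative and sum to $N_L(1)=L$. Unrolling \eqref{eq:rec} gives
\[
N_L(u)=\sum_{h=0}^{L-1}(1-\theta+\theta u_h)\prod_{j=h}^{L-2}\kappa'(u_j).
\]
Separating the term $h=0$ yields a second recursion,
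\begin{equation}\label{eq:rec2}
N_L(u)=N_{L-1}(\kappa(u))+(1-\theta+\theta u)\prod_{j=0}^{L-2}\kappa'(u_j).
\end{equation}

\section{Laplace Kernels in $\Spdm$}\label{app:laplace}

\subsection{Coefficients and eigenvalues of mixtures}

For a bounded measurable $\psi:(0,\infty)\to[0,\infty)$ define
\[
T_\psi(u)=\frac1{\sqrt{2\pi}}\int_0^\infty\big(e^{-s(1-u)}-1\big)\,\psi(\sqrt{2s})\,s^{-3/2}\,ds,\qquad u\in[-1,1].
\]
For $\psi\equiv1$ this equals $-r(u)$. The classical subordination identity
\[
e^{-c\sqrt{2v}}=\frac{c}{\sqrt{2\pi}}\int_0^\infty e^{-sv}e^{-c^2/(2s)}s^{-3/2}\,ds\qquad(v\ge0)
\]
shows that $\lap c=1+T_{\psi_c}$ with $\psi_c(x)=c\,e^{-c^2/x^2}$. Since $\int_0^\infty p(t)dt=3$, it follows that $S_L=L+T_{\psi^S}$ and $M_L=L+T_{\psi^M}$, where
\[
\psi^S=\sum_{c=1}^L\psi_c,\qquad \psi^M=\frac L4\int_0^\infty p(t)\,\psi_{tL/3\pi}\,dt .
\]

\begin{lemma}\label{lem:mixture}
Let $\xi_n=\Gamma(n-\frac12)/(\sqrt{2\pi}\,n!)$, so that $\xi_n\asymp n^{-3/2}$. With the variables of \eqref{eq:X}, for all $n,k\ge1$,
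\[
a_n(T_\psi)=\xi_n\,\E\,\psi\big(\sqrt{2G_n}\big),\qquad \lambda_k(T_\psi)=\eta_k\,\E\,\psi(X_k).
\]
\end{lemma}

\begin{proof}
We have $e^{-s(1-u)}-1=\sum_{n\ge1}e^{-s}s^n(u^n-1)/n!$. All terms have the same sign, so we may integrate term by term. This gives the first formula.

For smooth $\phi$, the Funk--Hecke and Rodrigues formulas \cite[Chapter 2]{atkinson} give
\[
\lambda_k(\phi)=\frac{\Gamma(d/2)}{2^k\sqrt\pi\,\Gamma(k+\frac{d-1}2)}\int_{-1}^1\phi^{(k)}(u)\,(1-u^2)^{k+\frac{d-3}2}\,du .
\]
Apply this to $\phi(u)=e^{-s(1-u)}-1$ and substitute $u=1-2b$. As $|\phi|\le\min(1,2s)$, Fubini's theorem lets us integrate the result over $s$:
\[
\lambda_k(T_\psi)=\frac{2^{k+d-2}\,\Gamma(d/2)}{\sqrt2\,\pi\,\Gamma(k+\frac{d-1}2)}\int_0^1\!\!\int_0^\infty\psi(\sqrt{2s})\,s^{k-\frac32}e^{-2sb}\,\big(b(1-b)\big)^{k+\frac{d-3}2}\,ds\,db .
\]
With $g=2sb$ the double integral becomes
\begin{multline*}
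2^{\frac12-k}\int_0^1\!\!\int_0^\infty\psi\big(\sqrt{g/b}\big)\,g^{k-\frac32}e^{-g}\,b^{\frac d2-1}(1-b)^{k+\frac{d-3}2}\,dg\,db\\
=2^{\frac12-k}\,\frac{\Gamma(k-\frac12)\,\Gamma(\frac d2)\,\Gamma(k+\frac{d-1}2)}{\Gamma(k+d-\frac12)}\,\E\,\psi(X_k).
\end{multline*}
The two constants multiply to $\eta_k$.
\end{proof}

\begin{lemma}\label{lem:prob}
For all $n,k\ge1$:
\begin{enumerate}
\item $\E\,G_n\le n$ and $\Prob(G_n\ge n/4)\ge1/12$.
\item $\Prob(X_k\ge\omega_k/3)\ge1/24$. If $d\ge3$, then $\E X_k^2\le6\,\omega_k^2$.
\item $\Prob(X_k\ge x)\asymp_d\min(1,k/x)^d$ for all $x>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. We have $\E G_n=n-\frac12\ge n/2$. The Paley--Zygmund inequality gives
\[
\Prob\big(G_n\ge\tfrac12\E G_n\big)\ge\frac{(\E G_n)^2}{4\,\E G_n^2}=\frac{n-\frac12}{4(n+\frac12)}\ge\frac1{12}.
\]

2. By Markov's inequality, with probability at least $1/2$ we have $B_k\le2\E B_k=d/(k+d-\frac12)\le2d/(k+d)$. By part 1 and independence, $X_k^2\ge\omega_k^2/8$ with probability at least $1/24$. For $d\ge3$,
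\[
\E X_k^2=\E G_k\cdot\E B_k^{-1}=\frac{(k-\frac12)(k+d-\frac32)}{d/2-1}\le6\,\omega_k^2 .
\]

3. The density of $B_k$ is $\asymp_dk^{d/2}b^{d/2-1}(1-b)^{k+(d-3)/2}$. The last factor is at most $1$, and it is $\gtrsim_d1$ for $b\le1/(2k)$. Hence $\Prob(B_k\le b)\asymp_d\min(1,kb)^{d/2}$ for all $b>0$, and
\[
\Prob(X_k\ge x)\asymp_d\E\min(1,kG_k/x^2)^{d/2}.
\]
The upper bound now follows from $\E G_k^{d/2}\lesssim_dk^{d/2}$, and the lower bound from part 1.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:laplace}]
The equality is Lemma~\ref{lem:mixture} for $\psi_c$. By Lemma~\ref{lem:prob}(3),
\[
\E\,e^{-c^2/X_k^2}=\int_0^\infty e^{-t}\,\Prob\big(X_k\ge c/\sqrt t\big)\,dt\asymp_d\min(1,k/c)^d .
\]
Multiplying by $c\,\eta_k\asymp_dck^{-d}$ gives the claim.
\end{proof}

\subsection{The kernels $S_L$ and $M_L$}

\begin{lemma}\label{lem:model}
For all $L,n,k\ge1$:
\begin{enumerate}
\item $a_0(S_L)\asymp a_0(M_L)\asymp L$ and $a_n(S_L)\asymp a_n(M_L)\asymp n^{-3/2}\min(L^2,n)$.
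\item $\lambda_k(M_L)\asymp\eta_k\,\E\min(L,X_k)^2$.
\item $a_0(\lap1)\asymp1$, $a_n(\lap1)\asymp n^{-3/2}$ and $\lambda_k(\lap1)\asymp\eta_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
The constant coefficients are the values at $u=0$, and their bounds are immediate. Next,
\[
\psi^M(x)=\frac{L^2}{12\pi}\int_0^\infty t\,p(t)\,e^{-(tL/3\pi x)^2}dt\asymp\min(L,x)^2\qquad(x>0).
\]
Indeed, $\int tp(t)dt=6$ gives the upper bound $O(L^2)$, and $p\le1$ gives the upper bound $O(x^2)$. Restricting the integral to $t\le\min(1,x/L)$ gives the lower bound. Part 2 now follows from Lemma~\ref{lem:mixture}.

For $c\ge1$ we have $ce^{-c^2/x^2}\le2\int_{c-1}^cte^{-t^2/x^2}dt$, so $\psi^S(x)\le\min(L,x)^2$ for all $x>0$. For $x\ge1/3$, the terms with $c\le\min(L,3x)$ give $\psi^S(x)\gtrsim\min(L,x)^2$. By Lemma~\ref{lem:prob}(1), $\E\min(L^2,2G_n)\le\min(L^2,2n)$, while $\sqrt{2G_n}\ge\sqrt{n/2}>1/3$ with probability at least $1/12$. With Lemma~\ref{lem:mixture} this proves part 1.

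Finally, $\psi_1\le1$ everywhere and $\psi_1(x)\ge e^{-9}$ for $x\ge1/3$. Since $\omega_k\ge1$, part 3 follows from Lemma~\ref{lem:mixture} and Lemma~\ref{lem:prob}(1,2).
\end{proof}

\section{NTK on $\Spdm$}\label{app:ntk}

We first follow the iterates $u_j$ for complex $u$, then derive an expansion of $N_L$, and then extract its coefficients. For $u\notin[1,\infty)$ put
\[
w(u)=\frac{3\pi}{r(u)},\qquad\text{so that}\quad\mathrm{Re}\,w(u)>0,\qquad 1-u=\frac{9\pi^2}{2\,w(u)^2}.
\]
We write $w=w(u)$ and $w_j=w(u_j)$. We often use that $|w+x|\ge(|w|+x)/\sqrt2$ for $x\ge0$.

\subsection{An expansion that is uniform in depth}

\begin{lemma}\label{lem:orbit}
There is an absolute $\delta\in(0,1)$ such that for all $u$ in $\D=\{u\in\Omega:|u|<1+\delta\}$ and all $j\ge0$, the iterate $u_j$ lies in $\Omega$, $|w_j|\asymp|w|+j$, and
\begin{equation}\label{eq:step}
w_{j+1}=w_j+1+\frac{3}{2w_j}+O(|w_j|^{-2}),\qquad\kappa'(u_j)=1-\frac3{w_j}+O(|w_j|^{-3}).
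\end{equation}
In particular, every $N_L$ is analytic on $\D$.
\end{lemma}

\begin{proof}
\emph{One step near $1$.} Let $v\notin[1,\infty)$ and $\zeta=w(v)$, and suppose $|\zeta|\ge R$ for a large absolute constant $R\ge10$. Then $|1-v|<1/2$, so $v\in\Omega$. By \eqref{eq:plus}, $\kappa'(v)=1-3/\zeta+O(|\zeta|^{-3})$ and $2(1-\kappa(v))=(3\pi/F)^2$, where
\[
F=\zeta\Big(1-\frac2\zeta+O(|\zeta|^{-3})\Big)^{-1/2}=\zeta+1+\frac3{2\zeta}+O(|\zeta|^{-2}).
\]
Fix $R$ so large that $|F-\zeta-1|\le1/4$. Then $\mathrm{Re}\,F>0$, and therefore $\kappa(v)\notin[1,\infty)$ and $w(\kappa(v))=F$.

\emph{Orbits starting near $1$.} Suppose $u\notin[1,\infty)$ and $|w|\ge4R$, that is, $|1-u|\le\varepsilon:=9\pi^2/(32R^2)$. We claim that $|w_j-w-j|\le j/4$ for all $j$. If this holds for $j$, then
\[
|w_j|\ge\frac{|w|+j}{\sqrt2}-\frac j4\ge\frac{|w|+j}4\ge R .
\]
So the previous step applies to $v=u_j$ and gives the claim for $j+1$. All assertions follow for such $u$.

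\emph{The other orbits.} Consider the compact set $\{|u|\le1,\ |1-u|\ge\varepsilon\}$. On it $|\frac1\pi+\frac u2|<\frac1\pi+\frac12$, and hence $|\kappa(u)|<1$. This set lies in $\Omega\cup\{-1\}$, where $\kappa$ is continuous. By compactness there are $\delta\in(0,1)$ and $q<1$ such that $|u_1|\le q$ whenever $u\in\D$ and $|1-u|\ge\varepsilon$.

The $i$-fold iterate $\kappa^{\circ i}$ has nonnegative coefficients summing to $1$. So for these $u$ and all $j\ge1$,
\[
|u_j|\le\kappa^{\circ(j-1)}(q)<1,\qquad|1-u_j|\le2\big(1-\kappa^{\circ(j-1)}(0)\big).
\]
On $[0,1)$ we have $0<\kappa'<1$ and thus $x<\kappa(x)<1$. It follows that $\kappa^{\circ j}(0)\to1$. Hence there is an absolute $j_0$ with $|1-u_{j_0}|\le\varepsilon$ for all these $u$. For $j\le j_0$ we have $|1-u_j|\asymp1$, so $|w_j|\asymp1$. For $j<j_0$, \eqref{eq:step} then holds because every term in it is $O(1)$. For $j\ge j_0$, apply the previous paragraph to the orbit of $u_{j_0}$. It gives \eqref{eq:step} and $|w_j|\asymp|w_{j_0}|+j-j_0\asymp|w|+j$.
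\end{proof}

The error in the next lemma is bounded on all of $\D$ and also vanishes at $u=1$. We need both properties.

\begin{lemma}\label{lem:expansion}
Let $L\ge2$, $u\in\D$ and $\tau=L/(|w|+L)$. With $\Log$ the principal logarithm,
\[
N_L(u)=M_L(u)+\frac38\Log\Big(1+\frac Lw\Big)+O(\tau).
\]
\end{lemma}

\begin{proof}
Put $\ell=L-1$ and $W=|w|$. On $\D$ we have $|1-u|<3$, so $W>3$. Since $\tau\asymp\min(1,L/W)$,
\begin{equation}\label{eq:sums}
\sum_{j<\ell}(W+j)^{-2}\lesssim\frac\tau W,\qquad\sum_{j<\ell}(W+j)^{-3/2}\lesssim\tau,\qquad \frac1W\lesssim\tau .
\end{equation}
For $0\le x\le L$ let $y_x=w/(w+x)$. Then $|y_x|\le1$ and $y_x=1+O(\tau)$. Formula \eqref{eq:Mclosed}, which we use to define $M_x$ for real $x$ and complex $u$, reads
\begin{equation}\label{eq:Mw}
M_x=\tfrac14\big(w+x-w\,y_x^3\big).
\end{equation}

\emph{The orbit.} Summing \eqref{eq:step} gives
\begin{equation}\label{eq:rough}
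w_j=w+j+O\big(\log(1+j/W)\big).
\end{equation}
Hence for $x\in[j,j+1]$,
\[
\Big|\frac1{w_j}-\frac1{w+x}\Big|\lesssim\frac{1+\log(1+j/W)}{(W+j)^2}\lesssim(W+j)^{-3/2}.
\]
Summing \eqref{eq:step} again and using \eqref{eq:sums},
\begin{equation}\label{eq:fine}
w_\ell=w+\ell+\frac32\int_0^\ell\frac{dx}{w+x}+O(\tau)=w+\ell+\frac32\Log\Big(1+\frac\ell w\Big)+O(\tau).
\end{equation}

\emph{The products.} For $0\le j\le\ell$ let $P_j=\prod_{i=j}^{\ell-1}\kappa'(u_i)$. By \eqref{eq:step},
\[
\kappa'(u_i)\,(w_{i+1}/w_i)^3=1+O\big((W+i)^{-2}\big).
\]
Multiply these identities, and use $|\prod(1+x_i)-1|\le e^{\sum|x_i|}-1$ and \eqref{eq:sums}. We obtain
\begin{equation}\label{eq:P}
P_j=(w_j/w_\ell)^3\big(1+O(\tau/W)\big),\qquad|P_j|\lesssim\Big(\frac{W+j}{W+\ell}\Big)^3 .
\end{equation}
By \eqref{eq:rough} and $\log(1+\ell/W)\le\ell/W$, we have $|w/w_\ell-y_\ell|\lesssim\ell/(W+\ell)^2\lesssim\tau/W$. Therefore
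\begin{equation}\label{eq:P0}
P_0=y_\ell^3+O(\tau/W).
\end{equation}

\emph{The kernel.} Let $e_j=N_{j+1}(u)-w_j/4$. By \eqref{eq:rec}, $e_{j+1}=\kappa'(u_j)e_j+\rho_j$, where by \eqref{eq:step}
\[
\rho_j=\frac{w_j\kappa'(u_j)}4+1-\theta(1-u_{j+1})-\frac{w_{j+1}}4
=\frac{w_j-3}4+1-\frac{w_j+1}4+O\Big(\frac1{|w_j|}\Big)=O\Big(\frac1{W+j}\Big).
\]
Thus $e_\ell=P_0e_0+\sum_{j<\ell}P_{j+1}\rho_j$. By \eqref{eq:P}, the sum is $\lesssim\sum_{j<\ell}(W+j)^2/(W+\ell)^3\lesssim\tau$. Moreover $e_0=1-w/4+O(W^{-2})$, so \eqref{eq:P0} gives $P_0e_0=1-wy_\ell^3/4+O(\tau)$. Combining this with \eqref{eq:fine} and \eqref{eq:Mw},
\[
N_L=\frac{w_\ell}4+e_\ell=M_\ell+1+\frac38\Log\Big(1+\frac\ell w\Big)+O(\tau).
\]
It remains to replace $\ell$ by $L$. For $x\in[\ell,L]$ we have $\partial_xM_x=(1+3y_x^4)/4=1+O(\tau)$ and $\partial_x\Log(1+x/w)=1/(w+x)=O(\tau)$. Integrating over $[\ell,L]$ completes the proof.
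\end{proof}

For $|u|\le1/2$ we have $|w|\asymp1$. So Lemma~\ref{lem:expansion} and \eqref{eq:Mw} give, for $L\ge2$,
\begin{equation}\label{eq:inner}
M_L(u)=\frac L4+O(1),\qquad N_L(u)=\frac L4+\frac38\log L+O(1)\qquad(|u|\le1/2).
\end{equation}
We use this to show that the singularity at $-1$ does not grow with depth.

\begin{lemma}\label{lem:antipode}
Let $L\ge3$ and $\Phi=N_L-M_L$. There is an absolute $\varepsilon_1\in(0,1)$ such that $|\Phi(u)-\Phi(-1)|\lesssim|1+u|^{1/2}$ for all $u\in\D$ with $|1+u|\le\varepsilon_1$.
\end{lemma}

\begin{proof}
By \eqref{eq:minus}, choose $\varepsilon_1$ so that $|\kappa(u)|\le1/4$ for these $u$. By \eqref{eq:inner}, $N_{L-1}$ differs from a constant by $O(1)$ on the disc of radius $1/2$. Cauchy's estimate gives $|N_{L-1}'|\lesssim1$ on the disc of radius $1/4$. For $j\ge1$ we have $|u_j|\le1$ and so $|\kappa'(u_j)|\le1$. Now \eqref{eq:rec2} and \eqref{eq:minus} give $N_L(-1)=N_{L-1}(0)$ and
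\[
|N_L(u)-N_{L-1}(0)|\lesssim|\kappa(u)|+|\kappa'(u)|\lesssim|1+u|^{1/2}.
\]
Finally, $\partial_wM_L=(1-4y_L^3+3y_L^4)/4$ is bounded, and so is $dw/du$ on $|1+u|\le1$. Hence $|M_L(u)-M_L(-1)|\lesssim|1+u|$.
\end{proof}

\subsection{The coefficients of NTK}

In this subsection $L\ge3$, $n\ge1$ and $m=\min(L,\sqrt n)$. We prove the two parts of Theorem~\ref{thm:coef} in reverse order.

\begin{proof}[Proof of Theorem~\ref{thm:coef}, part 2]
We must show $|a_n(\Phi)|\lesssim m\,n^{-3/2}$. By \eqref{eq:inner} and Cauchy's estimate, $|a_n(\Phi)|\lesssim2^n$. This suffices for $n\le2/\delta$, so assume $n>2/\delta$.

Let $\sigma=L/w=Lr(u)/(3\pi)$ and $\sigma_0=L\sqrt{2/n}/(3\pi)$. Consider $u\in\D$ with $|1-u|\ge1/n$. Then $\mathrm{Re}\,\sigma>0$ and $|\sigma|\ge\sigma_0$. Every point $\zeta=(1-x)\sigma_0+x\sigma$ with $x\in[0,1]$ satisfies
\[
|1+\zeta|^2\ge1+(1-x)^2\sigma_0^2+x^2|\sigma|^2\ge1+\sigma_0^2/2 .
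\]
Integrating $1/(1+\zeta)$ along this segment gives $|\Log(1+\sigma)-\log(1+\sigma_0)|\lesssim|\sigma|/(1+\sigma_0)$. Also $\tau=|\sigma|/(1+|\sigma|)\le|\sigma|/(1+\sigma_0)$. With $A_0=\frac38\log(1+\sigma_0)$, Lemma~\ref{lem:expansion} therefore yields
\begin{equation}\label{eq:one}
|\Phi(u)-A_0|\lesssim\frac{|\sigma|}{1+\sigma_0}\asymp m\,|1-u|^{1/2}.
\end{equation}
Letting $u\to-1$ shows that $A_1=(\Phi(-1)-A_0)/2$ is $O(m)$. Define
\[
\Psi(u)=\Phi(u)-A_0-A_1(1-u)=\Phi(u)-\Phi(-1)+A_1(1+u).
\]
For $|1+u|\ge\varepsilon_1$ use the first expression and \eqref{eq:one}. For $|1+u|\le\varepsilon_1$ use the second and Lemma~\ref{lem:antipode}. In both cases
\begin{equation}\label{eq:both}
|\Psi(u)|\lesssim m\,|1-u^2|^{1/2}\qquad(u\in\D,\ |1-u|\ge1/n).
\end{equation}

From the disc $|u|<1+\delta/2$ remove the two discs $|u\mp1|\le1/n$ and the two sectors $|\arg(\pm u-1)|\le\pi/4$. The boundary $\mathcal C$ of the remaining region is a contour in $\D$ on which \eqref{eq:both} holds. As $n\ge2$,
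\[
a_n(\Phi)=a_n(\Psi)=\frac1{2\pi i}\int_{\mathcal C}\Psi(u)\,u^{-n-1}\,du .
\]
The contour has three kinds of pieces.
\begin{enumerate}
\item The two small arcs have length $O(1/n)$. On them $|u|^{-n-1}\lesssim1$ and $|\Psi|\lesssim m\,n^{-1/2}$.
\item The four segments have the form $u=\pm(1+xe^{\pm i\pi/4})$ with $0<x\le1$. On them $|u|\ge1+x/2\ge e^{x/4}$, so they contribute $\lesssim m\int_0^\infty x^{1/2}e^{-nx/4}dx$.
\item The outer arcs contribute $\lesssim m(1+\delta/2)^{-n}$.
\end{enumerate}
Each contribution is $O(m\,n^{-3/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coef}, part 1 and the constant coefficient]
By \eqref{eq:rec}, $N_L(0)\ge1-\theta+\theta\kappa^{\circ(L-1)}(0)\ge1/\pi$. Together with \eqref{eq:inner} this gives $a_0(N_L)\asymp L$.

By Lemma~\ref{lem:model}, $a_n(M_L)\asymp m^2n^{-3/2}$. Part 2 then gives the upper bound for $a_n(N_L)$. It also gives an absolute integer $m_0\ge3$ such that
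\begin{equation}\label{eq:large}
a_n(N_L)\ge\tfrac12a_n(M_L)\qquad\text{whenever }\min(L,\sqrt n)\ge m_0 .
\end{equation}
When $m<m_0$ it is enough to show $a_n(N_L)\gtrsim n^{-3/2}$. There are two cases.

Suppose $L\le m_0$. We have $\kappa'\circ\kappa\trianglerighteq\frac12+\kappa/\pi\trianglerighteq(1+u)/(2\pi)$. So by \eqref{eq:rec2},
\[
N_3\trianglerighteq\frac1{2\pi}\,(1-\theta+\theta u)\,(1+u)\,\kappa'(u).
\]
The $i$th coefficient of $(1+u)\kappa'(u)$ is $\gtrsim(i+1)^{-3/2}$ for every $i\ge0$. Hence $a_n(N_3)\gtrsim n^{-3/2}$. The series $\kappa'(u_j)$ has constant term at least $1/2$, so \eqref{eq:rec} gives $N_L\trianglerighteq2^{3-L}N_3\trianglerighteq2^{-m_0}N_3$, as required.

Suppose $L>m_0$, so that $n<n_0:=m_0^2$. By \eqref{eq:large}, $a_{n_0}(N_{L-1})\gtrsim1$. By \eqref{eq:rec2},
\[
N_L\trianglerighteq N_{L-1}\circ\kappa\trianglerighteq a_{n_0}(N_{L-1})\,\kappa(u)^{n_0}\trianglerighteq a_{n_0}(N_{L-1})\,\pi^{2-n_0}\Big(\frac1\pi+\frac u2\Big)\kappa(u).
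\]
All coefficients of the fixed series $(\frac1\pi+\frac u2)\kappa(u)$ are positive. Taking the least of the first $n_0$ gives $a_n(N_L)\gtrsim1$.
\end{proof}

\subsection{Proof of main theorem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:coef} and Lemma~\ref{lem:model},
\begin{equation}\label{eq:allcoef}
a_n(N_L)\asymp a_n(S_L)\asymp a_n(M_L)\qquad\text{for all }n\ge0,\ L\ge3,\ \theta\in[0,1].
\end{equation}
The kernel inequalities follow from \eqref{eq:transfer}. The formula for the norm follows from the two theorems of Aronszajn in Section~\ref{sec:prelim}, since under the constant kernel $L$ a constant $f_0$ has squared norm $f_0^2/L$.

For part 2 let $\psi(x)=\min(L,x)$ and $Z=\min(L,X_k)$. Lemma~\ref{lem:mixture}, Lemma~\ref{lem:prob}(1) and Theorem~\ref{thm:coef}(2) give
\[
a_n(T_\psi)\gtrsim n^{-3/2}\min(L,\sqrt n)\gtrsim|a_n(N_L-M_L)|\qquad(n\ge1).
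\]
For $k\ge1$ we have $\lambda_k(1)=0$ and $\lambda_k(u^n)\ge0$. Therefore
\[
|\lambda_k(N_L)-\lambda_k(M_L)|\le\sum_{n\ge1}|a_n(N_L-M_L)|\,\lambda_k(u^n)\lesssim\lambda_k(T_\psi)=\eta_k\,\E Z .
\]
By Lemma~\ref{lem:model}(2), $\lambda_k(M_L)\asymp\eta_k\E Z^2$. So the relative error is $\lesssim\E Z/\E Z^2\le(\E Z^2)^{-1/2}$. Lemma~\ref{lem:prob}(2) gives $\E Z^2\gtrsim\min(L,\omega_k)^2$, which finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eig}]
We have $a_0(N_L)\le\lambda_0(N_L)\le N_L(1)=L$, so $\lambda_0(N_L)\asymp L$. For $k\ge1$, \eqref{eq:allcoef} and Lemma~\ref{lem:model}(2) give $\lambda_k(N_L)\asymp\eta_k\E\min(L,X_k)^2$. If $d\ge3$, the expectation is $\asymp\min(L,\omega_k)^2$ by the two bounds of Lemma~\ref{lem:prob}(2). If $d=2$, then $\eta_k\asymp k^{-2}$, and by Lemma~\ref{lem:prob}(3)
\[
\E\min(L,X_k)^2=\int_0^L2x\,\Prob(X_k\ge x)\,dx\asymp\int_0^L\frac{2xk^2}{k^2+x^2}\,dx=k^2\log\Big(1+\frac{L^2}{k^2}\Big).\qedhere
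\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:single}]
By Theorem~\ref{thm:coef} and Lemma~\ref{lem:model}(3), $1\lesssim a_n(N_L)/a_n(\lap1)\lesssim L^2$ for all $n\ge0$. The inequalities follow from \eqref{eq:transfer}. For $d\ge3$ and $k\ge1$, Theorem~\ref{thm:eig} and Lemma~\ref{lem:model}(3) give $\lambda_k(N_L)/\lambda_k(\lap1)\asymp\min(L,\omega_k)^2$. This is $\asymp1$ at $k=1$ and $\asymp L^2$ for large $k$, so the distortion is $\gtrsim L^2$.
\end{proof}

For $L=2$ and $\beta>0$ we have $\ntkl2=(u+\beta^2)\kappa'(u)+\kappa(u)+\beta^2$. By the series in Appendix~\ref{app:formulas}, its $n$th coefficient is $\asymp_\beta(n+1)^{-3/2}$. By Lemma~\ref{lem:model} and \eqref{eq:transfer}, it is equivalent to $S_2$, $M_2$ and $\lap1$ with constants depending only on $\beta$.

\section{The Number of Laplace Kernels}

\begin{proof}[Proof of Theorem~\ref{thm:J}]
Put $\gamma=2-4/d$. To $K=\alpha_0+\sum_j\alpha_j\lap{c_j}$ associate the function
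\[
g(x)=\sum_{j=1}^J\alpha_jc_j\min(1,x/c_j)^d .
\]
By Lemma~\ref{lem:laplace} and Theorem~\ref{thm:eig},
\begin{equation}\label{eq:ratio}
\frac{\lambda_k(K)}{\lambda_k(N_L)}\asymp_d\frac{g(k)}{\min(k,L)^2}\qquad(k\ge1).
\end{equation}
The constants do not depend on $J$, because $\alpha_1,\dots,\alpha_J$ are nonnegative.

\emph{Lower bound.} We may assume that $\dist(N_L,K)$ is finite. For $x\ge1$ we have $g(\lfloor x\rfloor)\le g(x)\le2^dg(\lfloor x\rfloor)$. So by \eqref{eq:ratio}, after multiplying $K$ by a positive number,
\[
x^2\le g(x)\le\Lambda x^2\quad\text{for all real }x\in[1,L],\qquad\text{where }1\le\Lambda\lesssim_d\dist(N_L,K).
\]
Let $\tilde c_j=\max(c_j,1)$. Fix $x\in[1,L]$, and split $g(x)$ into the terms with $c_j\le x$ and those with $c_j>x$. One of the two parts is at least $x^2/2$.

Suppose it is the first, and let $a\in[1,x]$ be the largest $\tilde c_j$ among its terms. These terms take the same values at $a$ as at $x$. Hence $x^2/2\le g(a)\le\Lambda a^2$, that is, $a\le x\le(2\Lambda)^{1/2}a$.

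Suppose it is the second, and let $a\in[x,L]$ be the smallest value of $\min(\tilde c_j,L)$ among its terms. Their values at $x$ are $(x/a)^d$ times their values at $a$. Hence $x^2/2\le(x/a)^d\Lambda a^2$, that is, $(2\Lambda)^{-1/(d-2)}a\le x\le a$.

In both cases $a$ is one of the $J$ numbers $\min(\tilde c_j,L)$. So $[1,L]$ is covered by $J$ intervals of the form $[(2\Lambda)^{-1/(d-2)}a,\,(2\Lambda)^{1/2}a]$. Comparing logarithmic lengths,
\[
\log L\le J\Big(\frac12+\frac1{d-2}\Big)\log(2\Lambda)=\frac J\gamma\log(2\Lambda).
\]
Thus $2\Lambda\ge L^{\gamma/J}$.

\emph{Upper bound.} First let $J\le\log_2L$, so that $Q=L^{1/J}\ge2$. Take $c_j=Q^{j-1+2/d}$ and $\alpha_j=Q^{2j}/c_j$, and choose $\alpha_0$ so that $\lambda_0(K)=\lambda_0(N_L)$. For $x\in[Q^{j-1},Q^j]$, the $j$th term of $g(x)$ is
\[
\min\big(Q^{2j},\ Q^{2(j-1)}(x/Q^{j-1})^d\big)\ge x^2 .
\]
So $g(x)\ge x^2$ on $[1,L]$. Next, $Q^{2j}=Q^\gamma c_j^2$, and the $c_j$ grow by the factor $Q\ge2$. Summing two geometric series,
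\[
\frac{g(x)}{x^2}=Q^\gamma\sum_{j=1}^J\min\big((c_j/x)^2,\ (x/c_j)^{d-2}\big)\le4Q^\gamma .
\]
Since $c_J\le L$, the function $g$ is constant on $[L,\infty)$. Now \eqref{eq:ratio} and Schoenberg's theorem give $\dist(N_L,K)\lesssim_dQ^\gamma=L^{\gamma/J}$.

If $J>\log_2L$, use this construction with $\lfloor\log_2L\rfloor$ kernels and set the other weights to zero. Then $Q<4$, and the distortion is $\lesssim_d1\le L^{\gamma/J}$.
\end{proof}

\section{NTK in $\Rd$}

\begin{proof}[Proof of Theorem~\ref{thm:Rd}]
Write $N_L^{[\theta]}$ for the function defined by \eqref{eq:rec}. Induction on $L$ in \eqref{eq:ntk} gives
\[
\ntk(\x,\z)=\|\x\|\|\z\|\,N_L^{[1]}(u)+\beta^2N_L^{[0]}(u),\qquad u=\frac{\x^T\z}{\|\x\|\|\z\|}.
\]
By \eqref{eq:allcoef} and \eqref{eq:transfer}, $C^{-1}S_L\preceq N_L^{[\theta]}\preceq CS_L$ for $\theta=0$ and $\theta=1$. These inequalities are preserved by composing with $\x\mapsto\x/\|\x\|$, and by multiplying by $\|\x\|\|\z\|$ or by $\beta^2$. Adding them proves the theorem.
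\end{proof}

\end{document}
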